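# Optimality Conditions without Constraint Qualifications for Variational Problems in Incomplete Functional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammadi and Mordukhovich obtained necessary optimality conditions for smooth Bolza problems with convex velocity constraints in incomplete spaces of arcs, assuming a metric subregularity constraint qualification. We remove this qualification under geometric conditions on the velocity sets. The extended Euler–Lagrange inclusion, the full Weierstrass condition, and the transversality inclusion are proved in Fritz John form in every space containing the polynomials. They cover nonsmooth problems with state constraints and nonconvex differential inclusions whose graphs contain an open set with dense connected sections. For the constraint $\dot x+g(t,x)\in U$, this multiplier rule holds in $\mathcal C^k$, $k\ge2$, for all drifts that are continuous in time and smooth in the state if and only if $U$ is the closure of a connected open set. A second characterization treats drifts that are also smooth in time. Under metric subregularity we obtain the normal form with explicit bounds on the multipliers.

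**Key Words.** Calculus of variations, differential inclusions, incomplete spaces, necessary optimality conditions, constraint qualifications, infimum gaps

**Mathematics Subject Classification.** 49K21, 49K15, 49J52, 49J53

## 1 Introduction

Variational problems were classically posed over smooth curves. The modern necessary conditions for nonconvex differential inclusions, due to Mordukhovich [13], Ioffe [8], Vinter and Zheng [17], Clarke [3], and Bettiol, Boccia and Vinter [1], among others, compare the minimizer with arcs whose velocities are only measurable. Under velocity constraints the difference matters. A minimizer among smooth arcs need not be a minimizer among Lipschitz arcs, and then these results do not apply to it.

Mohammadi and Mordukhovich [12, Theorem 3.1] treated an arbitrary space $\mathbb X$ between $\mathcal C^\infty$ and the absolutely continuous arcs. Their problem has smooth costs, a convex endpoint set, and the constraint $\dot x+g(t,x)\in U$ with $U$ convex. They assume that the constraint system is *metrically subregular in $\mathbb X$*. This is an error bound for the distance to the feasible arcs of $\mathbb X$, so it presupposes a rich supply of such arcs. Their maximization condition involves only the linearization of the running cost. They leave nonsmooth and nonconvex problems, differential inclusions, and estimates of the adjoint arc for future work.

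We improve their theorem in three ways.

1. We prove necessary conditions with *no constraint qualification*. It suffices that the velocity sets be solid and connected, in the sense of condition (S) below. The space $\mathbb X$ may be as small as the polynomials. Velocity sets without interior are covered when the drift is smooth enough.
2. For the constraint of [12], we show that our geometric conditions on $U$ are *necessary and sufficient* for such a multiplier rule.
3. Both with and without metric subregularity, we allow nonsmooth costs, nonconvex sets, and state constraints, and we obtain the *full Weierstrass condition*. Under subregularity the multipliers are normal and explicitly bounded, which recovers the theorem of [12].

Apart from [12], the closest work is the theory of *abundant* sets of controls, due to Warga [18] and developed by Kaskosz [10] and Palladino and Rampazzo [14]. See also [2, 6] on reachability by special controls. That theory gives conditions of Pontryagin type for restricted families of controls or vector fields, and our treatment of smooth drifts follows its spirit. Under (S) the situation is different: smoothness is imposed on the arc itself, no control parametrization is given, and the conclusion is the extended Euler–Lagrange inclusion. To our knowledge, this case and the two characterizations are new.

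Several ingredients are borrowed. We track trajectories as in Filippov [5], join forward and backward arcs as in accessibility arguments going back to Krener [11], and move inside connected sections of an open relation as in convex integration [7]. Packages of needle variations, exact penalization, and reformulation through a maximum are standard; see [4, 9]. The step that removes the qualification is an auxiliary integral measuring how far the velocity enters the interior of its constraint. It turns a minimizer in $\mathbb X$ into an exact minimizer of a minimax problem covered by [1], and its multiplier then drops out of the optimality conditions.

Section 2 collects the tools we quote, and Section 3 states the problem and the two main theorems. Section 4 contains the approximation results, from which Section 5 derives the optimality conditions. Section 6 proves sharpness, and Section 7 records what remains open.

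## 2 Basic Definitions and Preliminaries

Fix $T>0$. An *arc* is an element of $AC:=AC([0,T];\mathbb R^n)$. We put
$$\|x\|_{ac}:=|x(0)|+\int_0^T|\dot x(t)|\,dt\ \ge\|x\|_\infty,\qquad e(x):=(x(0),x(T)).$$
A *trajectory* of a set-valued mapping $F$ is an arc with $\dot x(t)\in F(t,x(t))$ a.e. The closed unit ball is $\mathbb B$, and $\mathbb B_R(v):=v+R\mathbb B$.

The symbols $N_S$ and $\partial$ denote the limiting normal cone and subdifferential. From [15] we use the closed graph property of $N_S$, the sum and maximum rules for Lipschitz functions, and the inclusion $\partial\operatorname{dist}(\cdot;S)\subset N_S$ on a closed set $S$. We also use the following consequence of the intersection and scalarization rules. If $\Phi$ is Lipschitz near $z\in S$, then
$$(z^*,-y^*)\in N_{\operatorname{gph}(\Phi|_S)}(z,\Phi(z))\ \Longrightarrow\ z^*\in\partial\langle y^*,\Phi\rangle(z)+N_S(z).\tag{2.1}$$

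For a continuous function $h(t,x)$ that is Lipschitz in $x$ uniformly in $t$, let $\bar\partial_xh(t,x)$ be the convex hull of all limits of $\nabla_xh(t_j,x_j)$ as $(t_j,x_j)\to(t,x)$.

Consider the constraints
$$\dot x(t)\in F(t,x(t))\ \text{a.e.},\qquad e(x)\in\Omega,\qquad h(t,x(t))\le0\ \text{ on }[0,T].\tag{2.2}$$
Given an arc $\bar x$ satisfying them and $\varepsilon>0$, define the tube $\mathcal T:=\{(t,x)\in[0,T]\times\mathbb R^n:\ |x-\bar x(t)|<\varepsilon\}$. We impose the following assumptions on the constraints and on a terminal cost $\varphi$. Only the values of the data near $\bar x$ matter, and $\varepsilon$ is decreased when needed.

**(A1)** The function $\varphi$ is Lipschitz near $e(\bar x)$, and $\Omega\subset\mathbb R^{2n}$ is closed.

**(A2)** The function $h$ is continuous on $\mathcal T$ and Lipschitz in $x$ uniformly in $t$.

**(A3)** The mapping $F$ is Lebesgue$\times$Borel measurable, has nonempty values, and each $\operatorname{gph}F(t,\cdot)$ is closed. For every $R>0$ there is $L_R$ such that, for a.e. $t$,
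$$F(t,x)\cap\mathbb B_R(\dot{\bar x}(t))\subset F(t,x')+L_R|x-x'|\mathbb B\quad\text{whenever }(t,x),(t,x')\in\mathcal T.$$

Write $N(t):=N_{\operatorname{gph}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))$. By (A3) and the coderivative criterion [15, Theorem 9.40],
$$|\eta|\le L_1|q|\quad\text{for all }(\eta,q)\in N(t).\tag{2.3}$$

A *multiplier system* consists of a number $\lambda\ge0$, an arc $p$, a finite nonnegative measure $\mu$ supported on $\{t:h(t,\bar x(t))=0\}$, and a Borel function $\gamma$ with $\gamma(t)\in\bar\partial_xh(t,\bar x(t))$ $\mu$-a.e. It is *nontrivial* if $\lambda+\|p\|_\infty+\|\mu\|>0$. We always put
$$q(t):=p(t)+\int_{[0,t]}\gamma\,d\mu.$$

The next theorem is the main result of [1] in the special case of a constant radius and a constant Lipschitz modulus. The tempered growth hypothesis of [1] then holds once $\varepsilon$ is small.

**Theorem 2.1 (stratified necessary conditions).** *Assume* (A1)–(A3) *and fix $R>0$. Suppose that $\bar x$ minimizes $\varphi(e(x))$ over the arcs that satisfy* (2.2), *are close to $\bar x$ in $\|\cdot\|_{ac}$, and have $|\dot x-\dot{\bar x}|\le R$ a.e. Then there is a nontrivial multiplier system such that $(p(0),-q(T))\in\lambda\partial\varphi(e(\bar x))+N_\Omega(e(\bar x))$ and, for a.e. $t$,*
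$$\dot p(t)\in\operatorname{co}\{\eta:(\eta,q(t))\in N(t)\},$$
$$\langle q(t),v-\dot{\bar x}(t)\rangle\le0\quad\text{for all }v\in F(t,\bar x(t))\text{ with }|v-\dot{\bar x}(t)|<R.$$

Finally, we need a closure property of measures [16, Proposition 9.2.1]. Let $A\colon[0,T]\rightrightarrows\mathbb R^n$ have compact graph and convex values. Let nonnegative measures $\mu_j$ converge weakly$^*$ to $\mu$, and let $\gamma_j(t)\in A(t)$ $\mu_j$-a.e. Then a subsequence of $\gamma_j\mu_j$ converges weakly$^*$ to $\gamma\mu$, where $\gamma(t)\in A(t)$ $\mu$-a.e.

## 3 Extended Bolza Problem with Velocity and State Constraints

Let $\mathbb X$ be any subspace of $AC$ containing the polynomial arcs. Our problem is
$$\text{minimize }\ J(x):=\varphi(e(x))+\int_0^T\vartheta(t,x(t),\dot x(t))\,dt\quad\text{over }x\in\mathbb X\text{ subject to (2.2)}.\tag{3.1}$$
An arc is *feasible* if it satisfies (2.2) and has finite cost. As in [12], a feasible arc $\bar x$ is an *$\mathbb X$-strong local minimizer* if $J(\bar x)\le J(x)$ for all feasible $x\in\mathbb X$ close to $\bar x$ in $\|\cdot\|_{ac}$. Our necessary conditions do not require $\bar x$ itself to belong to $\mathbb X$.

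The running cost satisfies two assumptions.

**(A4)** The function $\vartheta$ is measurable in $t$. For every $R>0$ there is $\ell_R$ such that, for a.e. $t$, the function $\vartheta(t,\cdot,\cdot)$ is $\ell_R$-Lipschitz on $\{x:|x-\bar x(t)|<\varepsilon\}\times\mathbb B_R(\dot{\bar x}(t))$.

**(A5)** Either $\dot{\bar x}\in L^\infty$, or $\ell_R$ can be chosen independent of $R$.

Thus no growth restriction in the velocity is imposed when $\bar x\in\mathcal C^1$.

Call a set $U\subset\mathbb R^n$ *$\mathcal C^j$-linked* if, for any finitely many open sets that each meet $U$, some $\mathcal C^j$ path $[0,1]\to U$ meets all of them. Convex sets and connected smooth submanifolds are $\mathcal C^\infty$-linked. Define also the constraint residual
$$\mathcal R(x):=\int_0^T\operatorname{dist}(\dot x(t);F(t,x(t)))\,dt+\operatorname{dist}(e(x);\Omega)+\max_t h^+(t,x(t)).$$

Any one of the following three conditions will suffice.

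**(S) Solid velocity sets.** There is a relatively open set $\mathcal V\subset\mathcal T\times\mathbb R^n$ whose sections $\mathcal V(t,x)$ are nonempty connected subsets of $F(t,x)$ for all $(t,x)\in\mathcal T$. For a.e. $t$, all these sections are dense in $F(t,x)$.

**(D) Smooth drift.** We have $F(t,x)=U-g(t,x)$ with $U$ closed and $\nabla_xg$ continuous. For some $k\in\{1,2,\dots,\infty\}$, the space $\mathbb X$ contains $\mathcal C^k$, the drift $g$ is of class $\mathcal C^{k-1}$, and $U$ is $\mathcal C^{k-1}$-linked.

**(P) Exact penalty.** There is $K\ge0$ such that $J(x)+K\mathcal R(x)\ge J(\bar x)$ for all polynomial arcs $x$ close to $\bar x$ in $\|\cdot\|_{ac}$.

Conditions (S) and (D) involve neither the cost nor the endpoint and state constraints. Condition (S) holds when $F$ is continuous with convex values having nonempty interior. It also holds when $F=U-g$ with $g$ continuous and $U$ the closure of a connected open set $W$: take $\mathcal V(t,x)=W-g(t,x)$.

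**Theorem 3.1 (necessary optimality conditions in incomplete spaces).** *Let $\bar x$ be an $\mathbb X$-strong local minimizer of* (3.1) *under* (A1)–(A5). *Suppose that one of* (S), (D), (P) *holds. Then there is a nontrivial multiplier system satisfying the following conditions.*

*The* **Euler–Lagrange inclusion** *for a.e. $t$, with the subdifferential taken in $(x,v)$:*
$$\dot p(t)\in\operatorname{co}\big\{\eta:\ (\eta,q(t))\in\lambda\partial\vartheta(t,\bar x(t),\dot{\bar x}(t))+N(t)\big\}.\tag{3.2}$$

*The* **Weierstrass condition** *for a.e. $t$ and all $v\in F(t,\bar x(t))$:*
$$\langle q(t),v\rangle-\lambda\vartheta(t,\bar x(t),v)\le\langle q(t),\dot{\bar x}(t)\rangle-\lambda\vartheta(t,\bar x(t),\dot{\bar x}(t)).\tag{3.3}$$

*The* **transversality inclusion**:
$$(p(0),-q(T))\in\lambda\partial\varphi(e(\bar x))+N_\Omega(e(\bar x)).\tag{3.4}$$

*Under* (P), *no further optimality of $\bar x$ is needed, and one can take*
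$$\lambda=1,\qquad |q(t)|\le\ell_1+K\ \text{ a.e.},\qquad\|\mu\|\le K.\tag{3.5}$$

To state the converse, fix a nonempty closed set $U\subset\mathbb R^n$ and orders $0\le m\le\infty$, $1\le k\le\infty$. Consider all problems (3.1) with $\mathbb X=\mathcal C^k$ and $F=U-g$, where $g\in\mathcal C^m$ and $\nabla_xg$ is continuous. We say that *the multiplier rule holds for $(U,m,k)$* if, in each such problem, every $\mathbb X$-strong local minimizer $\bar x\in\mathcal C^k$ satisfying (A1)–(A5) has a nontrivial multiplier system with (3.2)–(3.4).

**Theorem 3.2 (characterization of the admissible velocity sets).**

(i) *For $m=0$ and $k\ge2$, the multiplier rule holds if and only if $U$ is the closure of a connected open set.*

(ii) *For $m\ge k-1$, it holds if and only if $U$ is $\mathcal C^{k-1}$-linked.*

(iii) *For convex $U$ and arbitrary $m,k$, it holds if and only if $\operatorname{int}U\ne\emptyset$ or $m\ge k-1$.*

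**Remark 3.3 (comparison with [12]).** The problem of [12] has $F=U-g$ and $h\equiv-1$, so $\mu=0$ and $q=p$. Its hypothesis (H2) asks for one Lipschitz constant along all arcs near $\bar x$. Such arcs have arbitrary velocities at a given time, so we read (H2) as (A4) with $\ell_R$ independent of $R$. Then $J$ has a Lipschitz constant $\ell_J$ near $\bar x$.

The qualification of [12] says that $\operatorname{dist}(x;\mathcal S)\le\kappa\mathcal R(x)$ for $x\in\mathbb X$ near $\bar x$, where $\mathcal S\ni\bar x$ is the feasible set in $\mathbb X$. Comparing $x$ with almost nearest points of $\mathcal S$ gives (P) with $K=\kappa\ell_J$. The locally closed convex sets allowed in [12] may be replaced by their closures, which changes neither $\mathcal R$ nor the normal cones. For smooth data, (3.2) reads
$$\dot p-\nabla_xg^*p=\lambda\big(\nabla_x\vartheta-\nabla_xg^*\nabla_v\vartheta\big),\qquad p-\lambda\nabla_v\vartheta\in N_U(\dot{\bar x}+g).$$
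With $\lambda=1$ and $U$ convex, these are the Euler–Lagrange equation and the maximization condition of [12]. Hence Theorem 3.1 contains [12, Theorem 3.1].

Condition (3.3) is additional even in that setting. For the unconstrained functional $\int_0^T\sin^3\dot x\,dt$, the arc $\bar x=0$ satisfies the conditions of [12] with $p=0$, but (3.3) excludes it.

## 4 Reduction to Absolutely Continuous Arcs

Assume (A1)–(A5) throughout this section. For $0<r\le\varepsilon$, put
$$\mathcal N_r:=\{y\in AC:\ \|y-\bar x\|_{ac}<r,\ \dot y-\dot{\bar x}\in L^\infty\}.$$
We say that $x_j\to y$ *properly* if $\|x_j-y\|_{ac}\to0$ and, in case $\dot y\in L^\infty$, also $\sup_j\|\dot x_j\|_\infty<\infty$. Let $y$ belong to $\mathcal N_\varepsilon$, or be Lipschitz with $\|y-\bar x\|_{ac}<\varepsilon$. Then
$$x_j\to y\ \text{properly}\quad\Longrightarrow\quad J(x_j)\to J(y),\tag{4.1}$$
because in either alternative of (A5) one Lipschitz constant of $\vartheta$ serves for all large $j$.

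The first result shows that a single interior velocity permits polynomial approximation with exact endpoints.

**Theorem 4.1 (polynomial trajectories with prescribed endpoints).** *Assume* (S). *Let $y\in\mathcal N_\varepsilon$ be a trajectory that is differentiable at some $\tau\in(0,T)$ with $(\tau,y(\tau),\dot y(\tau))\in\mathcal V$. Then there are polynomial trajectories $x_j$ such that*
$$e(x_j)=e(y),\qquad\|x_j-y\|_{ac}\to0,\qquad J(x_j)\to J(y).$$

**Proof.** Call a piecewise affine arc $z$ a *$\mathcal V$-polygon* if $(t,z(t),v)\in\mathcal V$ throughout each closed piece, where $v$ is the slope of that piece.

*Step 1: there are $\mathcal V$-polygons $z_j^+\to y$ properly with $z_j^+(0)=y(0)$.*

Fix $R>\|\dot y-\dot{\bar x}\|_\infty$ and put $L:=L_R$. Choose $\rho>0$ so that the compact set
$$D:=\{(t,x):\ t\in[0,T],\ |x-y(t)|\le\rho\}$$
lies in $\mathcal T$. Since $\mathcal V$ is open with nonempty sections, $D$ has a finite cover by relatively open sets $A$, each carrying a vector $v_A$ with $A\times\{v_A\}\subset\mathcal V$. Let $M$ bound these vectors.

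Fix $\eta\in(0,1)$ with $(T+2)e^{LT}\eta\le\rho/2$. By Lusin's theorem there is a compact set $E\subset[0,T]$ such that $\dot y|_E$ is continuous and
$$\int_{[0,T]\setminus E}(M+|\dot y|)\,dt<\eta.$$
We choose $E$ to avoid all the exceptional null sets in the hypotheses. For $(t,x)\in D$ with $t\in E$, assumption (A3) and the density in (S) give $v\in\mathcal V(t,x)$ with
$$|v-\dot y(t)|<L|x-y(t)|+\eta.\tag{4.2}$$
On a small neighborhood $A$ of $(t,x)$ in $D$ we have $A\times\{v\}\subset\mathcal V$, and (4.2) persists at the points of $A$ whose time lies in $E$. Finitely many such neighborhoods form a second cover, this time of $D_E:=D\cap(E\times\mathbb R^n)$. The vectors of both covers are bounded by
$$M_1:=\max\{M,\ \textstyle\sup_E|\dot y|+L\rho+1\}.$$

Choose $\delta>0$ so that every $\delta$-ball in $D$ lies in a member of the first cover, and every such ball centered in $D_E$ lies in a member of the second. Let $E_s$ be the closed $s$-neighborhood of $E$. Take a partition $(t_i)$ of $[0,T]$ with mesh $s$ so small that
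$$(1+M_1)s<\delta,\qquad M_1s+\max_{|t-t'|\le s}|y(t)-y(t')|\le\frac\rho2,\qquad M_1\operatorname{meas}(E_s\setminus E)<\eta.$$

Set $z(0)=y(0)$, and suppose that $z$ has been built up to $t_i$ with $|z(t_i)-y(t_i)|\le\rho/2$. If $[t_i,t_{i+1}]$ contains a point $t'\in E$, continue $z$ with the slope carried by a member of the second cover containing the $\delta$-ball about $(t',z(t_i))$. Otherwise use the first cover and the ball about $(t_i,z(t_i))$. The graph of the new piece stays in $D$ and in the chosen ball, so $z$ remains a $\mathcal V$-polygon. Almost everywhere on $[0,t_{i+1}]$,
$$|\dot z-\dot y|\le L|z-y|+\eta+(M+|\dot y|)\mathbf 1_{[0,T]\setminus E}+M_1\mathbf 1_{E_s\setminus E}.$$
Gronwall's inequality gives
$$\int_0^{t_{i+1}}|\dot z-\dot y|\,dt\le(T+2)e^{LT}\eta\le\rho/2.$$
The induction therefore reaches $T$. Now let $\eta\downarrow0$. If $\dot y$ is bounded, then $M_1$ stays bounded, so the convergence is proper.

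*Step 2: matching both endpoints.*

Reversing time gives $\mathcal V$-polygons $z_j^-\to y$ properly with $z_j^-(T)=y(T)$. Choose positive numbers $\beta_j\to0$ with $\|z_j^\pm-y\|_\infty/\beta_j\to0$. Let $z_j$ equal $z_j^+$ on $[0,\tau-\beta_j]$, equal $z_j^-$ on $[\tau+\beta_j,T]$, and be affine in between.

The slope of the middle piece tends to $\dot y(\tau)$. Since $\mathcal V$ is open, $z_j$ is a $\mathcal V$-polygon for large $j$. Moreover $e(z_j)=e(y)$ and $z_j\to y$ properly, so $J(z_j)\to J(y)$ by (4.1).

*Step 3: rounding the corners.*

Fix $z=z_j$ with $j$ large. At each corner $t_i$, join the left slope to the right slope by a path in the connected open set $\mathcal V(t_i,z(t_i))$. These paths, placed over $(t_i,z(t_i))$, together with the triples $(t,z(t),v)$ along the closed pieces, form a compact set $\Gamma\subset\mathcal V$.

For small $\beta>0$, let $w_\beta$ be the continuous function that runs through the $i$-th path on $[t_i,t_i+\beta]$ and equals $\dot z$ elsewhere. Approximate $w_\beta$ uniformly within $\beta$ by a polynomial. After adding a constant of size $O(\beta)$, we obtain a polynomial $\pi_\beta$ with $\int_0^T\pi_\beta=z(T)-z(0)$. Put $x_\beta(t):=z(0)+\int_0^t\pi_\beta$.

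Then $e(x_\beta)=e(y)$ and $x_\beta\to z$ properly as $\beta\downarrow0$. The distance from $(t,x_\beta(t),\dot x_\beta(t))$ to $\Gamma$ tends to zero uniformly in $t$, so $x_\beta$ is a trajectory for small $\beta$. Now (4.1) and a diagonal choice complete the proof. ∎

Under (D) there may be no interior velocities, and we correct the endpoints by needle variations instead. Call a trajectory $y$ with $e(y)\in\Omega$ and $u:=\dot y+g(\cdot,y)$ *abnormal* if some arc $p\ne0$ satisfies
$$\dot p=\nabla_xg(t,y)^*p,\qquad(p(0),-p(T))\in N_\Omega(e(y)),\tag{4.3}$$
$$\langle p(t),w-u(t)\rangle\le0\quad\text{for a.e. }t\text{ and all }w\in U.\tag{4.4}$$

**Theorem 4.2 (smooth approximation of normal trajectories).** *Assume* (D). *Let $y\in\mathcal N_\varepsilon$ be a trajectory with $e(y)\in\Omega$ that is not abnormal. Then there are trajectories $x_j\in\mathcal C^k$ with $e(x_j)\in\Omega$, $\|x_j-y\|_{ac}\to0$, and $J(x_j)\to J(y)$.*

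**Proof.** *Step 1: a finite package of needles.*

The solutions of (4.3) with $|p(0)|=1$ form a compact set $\Pi$, possibly empty. Each $p\in\Pi$ violates (4.4). By separability of $U$, there are $w\in U$ and a set of positive measure on which $u$ is bounded and $\langle p,w-u\rangle$ exceeds a positive constant. Positivity on this set persists for nearby $p$.

By compactness we find distinct Lebesgue points $\tau_1,\dots,\tau_I\in(0,T)$ of $u$ with $u(\tau_i)\in U$, and points $w_i\in U$, such that the vectors $d_i:=w_i-u(\tau_i)$ satisfy $\max_i\langle p(\tau_i),d_i\rangle>0$ for every $p\in\Pi$.

Put $A(t):=\nabla_xg(t,y(t))$ and $Q:=\mathbb R^n\times\mathbb R_+^I$. For $\alpha=(\xi,a)\in\mathbb R^{n+I}$, let $z_\alpha$ solve
$$z_\alpha(t)=\xi+\sum_ia_id_i\mathbf 1_{[\tau_i,T]}(t)-\int_0^tAz_\alpha,$$
and set $\Lambda\alpha:=(\xi,z_\alpha(T))$. We claim that
$$\nu\in N_\Omega(e(y)),\quad\langle\nu,\Lambda\alpha\rangle\ge0\ \text{ for all }\alpha\in Q\quad\Longrightarrow\quad\nu=0.\tag{4.5}$$
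Indeed, write $\nu=(\nu_0,\nu_1)$ and solve $\dot p=A^*p$, $p(T)=-\nu_1$. Then
$$\langle\nu,\Lambda\alpha\rangle=\langle\nu_0-p(0),\xi\rangle-\sum_ia_i\langle p(\tau_i),d_i\rangle.$$
Hence $\nu_0=p(0)$ and $\langle p(\tau_i),d_i\rangle\le0$ for all $i$. This forces $p=0$, and so $\nu=0$.

*Step 2: smoothing the needles.*

For small $\delta>0$, choose a $U$-valued step function $u^\delta$ that equals $u(\tau_i)$ on $[\tau_i,\tau_i+2\delta]$ and satisfies $\|u^\delta-u\|_{L^1}=o(\delta)$. To obtain it, project a close step approximation of $u$ onto $U$ and use the Lebesgue point property. If $u$ is bounded, take these functions uniformly bounded. For $a\in[0,\delta]^I$, replace the value of $u^\delta$ by $w_i$ on $[\tau_i,b_i]$, where $b_i:=\tau_i+\delta^2+a_i$.

Only finitely many values occur. Take a $\mathcal C^{k-1}$ path $c\colon[0,1]\to U$ passing within $\delta^2$ of each of them, and fix a corresponding parameter for each value. Replacing the values by their parameters gives a step function $\sigma_a$, which we extend by constants to $\mathbb R$. Define
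$$u_a:=c\circ(\sigma_a*\chi_s),$$
where $\chi_s$ is a smooth probability density supported in $[-s,s]$ and $s<\delta^2/2$.

The function $u_a$ is $U$-valued and of class $\mathcal C^{k-1}$. It equals $c\circ\sigma_a$ outside a set $B_a$ of measure at most $C_\delta s$, where $C_\delta\ge2$ does not depend on $a$ or $s$. Choose $s=s(\delta)$ with $C_\delta s\|c\|_\infty\le\delta^2$. Then $\sup_a\|u_a-u\|_{L^1}\to0$ and $\|u_0-u\|_{L^1}=o(\delta)$.

For $\alpha=(\xi,a)\in Q_\delta:=Q\cap\delta\mathbb B$, let $x_\alpha$ solve $\dot x=u_a-g(t,x)$ with $x(0)=y(0)+\xi$. For small $\delta$ these solutions exist on $[0,T]$ and belong to $\mathcal C^k$. Gronwall's inequality gives
$$\sup_{Q_\delta}\|x_\alpha-y\|_{ac}\to0,\qquad|e(x_0)-e(y)|=o(\delta).\tag{4.6}$$

We can also arrange that $J(x_\alpha)\to J(y)$ uniformly on $Q_\delta$. This is automatic if $\ell_R$ does not depend on $R$. Otherwise $u$ is bounded, so $\dot x_\alpha$ is bounded outside $B_a$ independently of $\delta$ and $\alpha$. On $B_a$, the difference of the running costs along $x_\alpha$ and $y$ is bounded by a constant depending on $c$ but not on $s$. We decrease $s$ until its integral over $B_a$ is at most $\delta$.

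*Step 3: the endpoint map.*

Changing $a_i$ only translates one transition of $u_a$. Thus
$$u_{a'}-u_a=\sum_i\big[\pi_i(\cdot-b_i')-\pi_i(\cdot-b_i)\big].$$
Here $\pi_i$ is continuous and bounded by $\|c\|_\infty$. It equals a constant $w_i'$ within $\delta^2$ of $w_i$ on $(-\infty,-s]$, and a constant within $\delta^2$ of $u(\tau_i)$ on $[s,\infty)$. Consequently,
$$\Delta(t):=\int_0^t(u_{a'}-u_a)=\sum_i\int_{b_i}^{b_i'}\big(w_i'-\pi_i(t-b)\big)\,db.$$
As a function of $t$, the last integrand differs from $d_i\mathbf 1_{[\tau_i,T]}$ by $O(\delta)$, both in $L^1$ and at $t=T$, uniformly in $b$.

The difference $z:=x_{\alpha'}-x_\alpha$ satisfies
$$z(t)=\xi'-\xi+\Delta(t)-\int_0^t\widetilde Az,$$
where $\widetilde A\to A$ uniformly by (4.6). Subtract the equation for $z_{\alpha'-\alpha}$ and apply Gronwall's inequality to $\int_0^t|z-z_{\alpha'-\alpha}|$. This gives $\|z-z_{\alpha'-\alpha}\|_{L^1}=o(1)|\alpha'-\alpha|$, and the equations then give the same bound at $t=T$. Hence there are positive numbers $\theta_\delta\to0$ with $|e(x_0)-e(y)|<\theta_\delta\delta$ and
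$$|e(x_{\alpha'})-e(x_\alpha)-\Lambda(\alpha'-\alpha)|\le\theta_\delta|\alpha'-\alpha|\quad\text{for all }\alpha,\alpha'\in Q_\delta.\tag{4.7}$$

*Step 4: reaching $\Omega$.*

Let $\alpha_\delta$ minimize $\operatorname{dist}(e(x_\alpha);\Omega)+\theta_\delta|\alpha|$ over $Q_\delta$. Comparison with $\alpha=0$ shows that $|\alpha_\delta|<\delta$.

Suppose that $e(x_{\alpha_\delta})\notin\Omega$ along a sequence $\delta\downarrow0$. Let $e_\delta$ be a nearest point in $\Omega$, and let $\nu_\delta\in N_\Omega(e_\delta)$ be the unit vector along $e(x_{\alpha_\delta})-e_\delta$. For $\beta\in Q$, compare $\alpha_\delta$ with $\alpha_\delta+r\beta$ and let $r\downarrow0$. By (4.7),
$$\langle\nu_\delta,\Lambda\beta\rangle\ge-2\theta_\delta|\beta|.$$
Since $e_\delta\to e(y)$, a cluster point of $\nu_\delta$ contradicts (4.5). Thus, for small $\delta$, the arcs $x_{\alpha_\delta}$ have the required properties. ∎

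## 5 Derivation of Necessary Conditions

Theorem 4.1 gives no information on trajectories whose velocities stay outside $\mathcal V$, and these may be cheaper than $\bar x$. The next lemma shows that they can be ignored.

**Lemma 5.1 (multiplier rule from interior competitors).** *Let $\bar x$ be feasible and assume* (A1)–(A4). *Let $\zeta\colon[0,T]\times\mathbb R^{2n}\to[0,1]$ be Lipschitz. Assume that, for all $t$ in a set of positive measure, $\zeta(t,\bar x(t),\cdot)$ is positive somewhere on $F(t,\bar x(t))$. Suppose that, for some $r>0$, no trajectory $y\in\mathcal N_r$ with $e(y)\in\Omega$ satisfies*
$$J(y)<J(\bar x),\qquad\max_th(t,y(t))<0,\qquad\int_0^T\zeta^2(t,y,\dot y)\,dt>0.\tag{5.1}$$
*Then some nontrivial multiplier system satisfies* (3.2)–(3.4).

**Proof.** Put $\psi:=\zeta^2$. Consider the problem of minimizing
$$\max\{\varphi(e(x))+z_1(T)-J(\bar x),\ -z_2(T),\ z_3(T)\}$$
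over absolutely continuous $(x,z_1,z_2,z_3)$ subject to
$$\dot x\in F(t,x),\quad\dot z_1=\vartheta(t,x,\dot x),\quad\dot z_2=\psi(t,x,\dot x),\quad\dot z_3=0,$$
$$e(x)\in\Omega,\qquad z_1(0)=z_2(0)=0,\qquad h(t,x)-z_3\le0.$$
The arc generated by $\bar x$ and $z_3=0$ has value zero, while a negative value implies (5.1). This arc is therefore a local minimizer for every finite velocity radius. The enlarged velocity mapping satisfies (A3), by (A3) and (A4) for the original data.

*Multipliers for a fixed radius.* Fix $R>0$ and apply Theorem 2.1 with the radius $(1+\ell_R)R+2$. The enlarged velocity mapping does not depend on $z$, so the three additional adjoint components are constant. By transversality and the maximum rule they equal $(-\lambda,\nu,0)$ with $\lambda,\nu\ge0$, the cost multiplier equals $\lambda+\nu+\|\mu\|$, and (3.4) holds.

Moreover, $\nu=0$ unless the second entry of the maximum is active. In all cases, therefore,
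$$\nu\,\zeta(t,\bar x(t),\dot{\bar x}(t))=0\quad\text{a.e.}$$
The square of a Lipschitz function is strictly differentiable with zero gradient wherever the function vanishes. So $\nu\psi$ has zero value and zero strict derivative along $\bar x$. Applying (2.1) to the enlarged Euler–Lagrange inclusion now gives (3.2).

The enlarged Weierstrass condition gives, for a.e. $t$ and all $v\in F(t,\bar x(t))\cap\mathbb B_R(\dot{\bar x}(t))$,
$$\langle q,v\rangle-\lambda\vartheta(t,\bar x,v)+\nu\psi(t,\bar x,v)\le\langle q,\dot{\bar x}\rangle-\lambda\vartheta(t,\bar x,\dot{\bar x}).\tag{5.2}$$
Since $\nu\psi\ge0$, inequality (3.3) holds for these $v$.

Suppose that $\lambda$, $p$, and $\mu$ all vanish. Then nontriviality forces $\nu>0$, and (5.2) forces $\psi(t,\bar x(t),v)=0$ for all these $v$. For large $R$ this contradicts the assumption on $\zeta$. For every large integer $R$ we may thus discard $\nu$ and normalize
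$$\lambda_R+\|p_R\|_\infty+\|\mu_R\|=1.$$

*Passage to the limit.* The functions $q_R$ are uniformly bounded, and by (2.3) so are the derivatives $\dot p_R$. Along a subsequence, $\lambda_R\to\lambda$, $p_R\to p$ uniformly, $\dot p_R\to\dot p$ weakly in $L^2$, and $\mu_R\to\mu$ weakly$^*$. By the closure property in Section 2 we may assume that $\gamma_R\mu_R\to\gamma\mu$ weakly$^*$, where $(\lambda,p,\mu,\gamma)$ is a multiplier system. Since $\|\mu_R\|\to\|\mu\|$, the normalization is preserved.

We have $q_R(t)\to q(t)$ at $t=T$ and at every $t$ that is not an atom of $\mu$. This gives (3.3) and (3.4). For fixed $t$, the right-hand side of (3.2) is a mapping of $(\lambda,q)$ with convex values. It is locally bounded by (2.3) and has closed graph. Mazur's lemma therefore yields (3.2). ∎

**Proof of Theorem 3.1.** *Case* (S). Let $\zeta$ be the minimum of $1$ and the distance to the complement of $\mathcal V$ in $[0,T]\times\mathbb R^{2n}$. It has the positivity property in Lemma 5.1 because the sections of $\mathcal V$ are nonempty.

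Let $r$ be small, and suppose that a trajectory $y\in\mathcal N_r$ with $e(y)\in\Omega$ satisfies (5.1). By the third inequality, Theorem 4.1 applies to $y$. By the other two, the resulting polynomials are eventually feasible and cheaper than $\bar x$, and they lie within $r$ of $\bar x$. This contradicts local minimality in $\mathbb X$. Lemma 5.1 now gives the conclusion.

*Case* (D). Suppose first that $\bar x$ is abnormal, with adjoint arc $p$. By (4.4), the point $(\bar x(t),\dot{\bar x}(t))$ maximizes $\langle p(t),v+g(t,x)\rangle$ over $\operatorname{gph}F(t,\cdot)$. Hence $(\nabla_xg^*p,p)\in N(t)$, and (3.2)–(3.4) hold with $\lambda=0$ and $\mu=0$.

Suppose next that $\bar x$ is not abnormal. Then no trajectory sufficiently close to it is abnormal. Otherwise we could normalize the adjoint arcs by $|p_j(0)|=1$, extract a subsequence with $p_j$ converging uniformly and the velocities converging a.e., and pass to the limit in (4.3) and (4.4).

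Theorem 4.2 therefore applies to every trajectory $y\in\mathcal N_r$ with $e(y)\in\Omega$, provided that $r$ is small. As in the previous case, no such $y$ satisfies the first two inequalities in (5.1). Apply Lemma 5.1 with $\zeta\equiv1$.

*Case* (P). Put $\varrho(t,x,v):=\operatorname{dist}(v;F(t,x))$, which is $1$-Lipschitz in $v$. If $(t,x)\in\mathcal T$ and $|v-\dot{\bar x}(t)|\le R$, then the points of $F(t,x)$ nearest to $v$ lie within $R':=2R+L_1\varepsilon$ of $\dot{\bar x}(t)$. So $\varrho$ is $L_{R'}$-Lipschitz in $x$ for these $v$, and it satisfies (A4).

Every $y\in\mathcal N_r$ is a proper limit of polynomial arcs, along which both $J$ and $\mathcal R$ converge. Hence $J+K\mathcal R\ge J(\bar x)$ on $\mathcal N_r$ for small $r$.

Consider the problem in $(x,z)\in\mathbb R^{n+1}$ with velocity set $\mathbb R^n\times\{0\}$, free endpoints, state constraint $h(t,x)-z\le0$, and cost
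$$\varphi(e(x))+K\operatorname{dist}(e(x);\Omega)+Kz(T)^++\int_0^T(\vartheta+K\varrho)(t,x,\dot x)\,dt.$$
Lemma 5.1 with $\zeta\equiv1$ applies to it at $(\bar x,0)$. The adjoint component of $z$ is constant and vanishes at $t=0$. Transversality at $T$ then gives $\|\mu\|\le\lambda K$. The Euler–Lagrange inclusion becomes
$$\dot p\in\operatorname{co}\{\eta:(\eta,q)\in\lambda\partial(\vartheta+K\varrho)(t,\bar x,\dot{\bar x})\},$$
so $|q|\le\lambda(\ell_1+K)$ a.e. If $\lambda=0$, the system would be trivial. We may thus take $\lambda=1$, which proves (3.5).

Condition (3.3) follows because $\varrho$ vanishes on $\operatorname{gph}F$. Condition (3.4) follows from the sum rule and $\partial\operatorname{dist}(\cdot;\Omega)\subset N_\Omega$.

For (3.2) it remains to check that $\partial\varrho(t,\bar x(t),\dot{\bar x}(t))\subset N(t)$. Fix $t$ and omit it. Let $w$ be a point of $F(x)$ nearest to $v$. For all $(x',w')\in\operatorname{gph}F$,
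$$\varrho(x',v+w'-w)\le|v-w|=\varrho(x,v).$$
Thus every Fréchet subgradient of $\varrho$ at $(x,v)$ is a Fréchet normal to $\operatorname{gph}F$ at $(x,w)$. Letting $(x,v)\to(\bar x(t),\dot{\bar x}(t))$ proves the inclusion and the theorem. ∎

## 6 Sharpness of the Geometric Conditions

We first construct a continuous drift that prevents smooth arcs from using the thin parts of $U$. If $\operatorname{int}U\ne\emptyset$, fix a connected component $W$ of $\operatorname{int}U$.

A *crossing* of a continuous curve $u\colon[0,T]\to\mathbb R^n$ is a nondegenerate interval, with endpoints $s,t$ in either order, on which $u$ takes values in $U$. If $\operatorname{int}U\neq\emptyset$, we require in addition that $u(s)\in W$ and $u(t)\notin\overline W$.

**Lemma 6.1 (generic drifts exclude crossings).** *There is a dense set of $\omega\in\mathcal C([0,T];\mathbb R^n)$ such that $b+a\omega$ has no crossing for any Lipschitz functions $a\colon[0,T]\to(0,\infty)$ and $b\colon[0,T]\to\mathbb R^n$.*

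**Proof.** For $M\in\mathbb N$, let $\mathcal B_M$ consist of those $\omega$ for which some $u=b+a\omega$ has a crossing with the following bounds:

- $a$ and $b$ are $M$-Lipschitz, $1/M\le a\le M$, $|b|\le M$, and $|t-s|\ge1/M$;
- if $\operatorname{int}U\ne\emptyset$, then $\operatorname{dist}(u(s);\mathbb R^n\setminus W)\ge1/M$ and $\operatorname{dist}(u(t);W)\ge1/M$.

Each $\mathcal B_M$ is closed by the Arzelà–Ascoli theorem. By Baire's theorem it suffices to show that it has empty interior.

Suppose that $\omega$ is an interior point. Let $\pi\colon\mathbb R\to\mathbb B$ be a continuous periodic surjection, that is, a closed Peano curve. For some $0<\theta<M^{-2}$, all the curves $\omega+\theta\pi(j\,\cdot)$, $j\in\mathbb N$, belong to $\mathcal B_M$. Along a subsequence, their data $(a_j,b_j,s_j,t_j)$ converge to $(a,b,s,t)$, uniformly in the first two entries. Put $u:=b+a\omega$.

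Take $\tau$ between $s$ and $t$, endpoints included, and $v\in\mathbb B$. There are $\tau_j\to\tau$ between $s_j$ and $t_j$ with $\pi(j\tau_j)=v$. Since $U$ is closed, $u(\tau)+\theta a(\tau)v\in U$. Thus $u$ takes values in $\operatorname{int}U$ on the whole interval.

This is impossible if $\operatorname{int}U=\emptyset$. Otherwise the inequality $\theta M<1/M$ gives $u(s)\in W$ and $u(t)\notin W$. But a continuous curve in $\operatorname{int}U$ cannot leave a component. ∎

**Proof of Theorem 3.2.** Every sufficiency statement follows from Theorem 3.1 through (S) or (D). For necessity we use two test problems, both with free endpoints and $h\equiv-1$.

*Test* (a). Take $\vartheta=0$ and $\varphi(e(x))=\langle c,x(0)\rangle$ with $|c|=1$. Conditions (3.2) and (3.4) give $\dot p=\nabla_xg^*p$, $p(T)=0$, and $p(0)=\lambda c$. No nontrivial multiplier system exists.

*Test* (b). Take $\varphi=0$, $g=g(t)$, and $\vartheta=-\chi(v+g(t))$. Here $\chi\ge0$ is smooth, compactly supported, and positive somewhere on $U$. Conditions (3.2) and (3.4) give $p=0$, so $\lambda>0$. Then (3.3) fails along every arc with $\chi(\dot{\bar x}+g)\equiv0$.

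(i) Suppose first that $\operatorname{int}U=\emptyset$. Take $w_0\in U$, take $\omega$ from Lemma 6.1, and put $g(t,x):=w_0+|x|^2\omega(t)$. A nonzero trajectory $x\in\mathcal C^2$ would produce a crossing with $b=\dot x+w_0$ and $a=|x|^2$ on a closed interval where $x\ne0$, after extending $a$ by constants. So $\bar x=0$ is the only trajectory in $\mathcal C^k$, and it solves test (a).

Suppose next that $\operatorname{int}U\ne\emptyset$ but $U$ is not the closure of a connected open set. Then $U\setminus\overline W\ne\emptyset$. Choose $g=\omega$ from Lemma 6.1 with values in $W$. For a trajectory $x\in\mathcal C^2$ with $\|x\|_{ac}$ small, $|\dot x|$ is small at some time, so $\dot x+g$ meets $W$. By the lemma, this curve stays in $\overline W$. Choose $\chi$ supported outside $\overline W$. Then $\bar x=0$ is a local minimizer in test (b) and violates (3.3).

(ii) Suppose that $U$ is not $\mathcal C^{k-1}$-linked. Take a minimal family of open sets $W_0,\dots,W_I$ that meet $U$ and are not all met by one $\mathcal C^{k-1}$ path in $U$. Then $I\ge1$, and some such path $\bar u\colon[0,T]\to U$ meets $W_1,\dots,W_I$. Put $g=0$ and $\bar x(t):=\int_0^t\bar u$.

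For each $i\ge1$, the path $\bar u$ spends an interval of time in a compact subset of $W_i$. Hence the velocity of every $\mathcal C^k$ trajectory close to $\bar x$ also meets $W_1,\dots,W_I$, and therefore misses $W_0$. With $\chi$ supported in $W_0$, the arc $\bar x$ is a local minimizer in test (b) and violates (3.3).

(iii) Let $U$ be convex with empty interior, and let $m<k-1$. Choose $w_0\in U$ and a unit vector $c$ orthogonal to $U-w_0$. Take a scalar function $a\in\mathcal C^m\setminus\mathcal C^{m+1}$ and put
$$g(t,x):=w_0+a(t)\langle c,x\rangle c.$$
For a trajectory $x\in\mathcal C^k$, the function $\xi:=\langle c,x\rangle$ solves $\dot\xi=-a\xi$. If $\xi(0)\ne0$, then $\xi$ never vanishes and $a=-\dot\xi/\xi\in\mathcal C^{k-1}$, a contradiction. So $\bar x=0$ solves test (a). ∎

The final example shows that Theorem 3.1 reaches minimizers to which neither metric subregularity nor a direct use of Theorem 2.1 applies. It also shows that $\lambda=0$ must be allowed.

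**Example 6.2 (a smooth minimizer that is not a Lipschitz minimizer).** In $\mathbb R^2$, minimize $-x_1(T)$ over $\mathcal C^k$ subject to
$$\dot x_2\ge\dot x_1^2(\dot x_1-1)^2,\qquad x(0)=0,\qquad x_2(T)=0.$$
Condition (S) holds. Every feasible arc has $\dot x\in\{(0,0),(1,0)\}$ a.e. Thus $\bar x=0$ is isolated among the feasible $\mathcal C^1$ arcs and is a $\mathcal C^k$-strong local minimizer. It is not a local minimizer among Lipschitz arcs, since using the velocity $(1,0)$ for a short time lowers the cost.

Conditions (3.2) and (3.4) give a constant $p$ with $p_1=\lambda$. Condition (3.3) at $v=(1,0)$ then forces $\lambda=0$, and all the conditions hold with $p=(0,-1)$. By (3.5), condition (P) fails, and so does metric subregularity.

## 7 Conclusions

When the velocity sets are solid and connected, the extended Euler–Lagrange, Weierstrass, and transversality conditions require neither completeness of the space of arcs nor a constraint qualification. For the constraint $\dot x+g(t,x)\in U$ in $\mathcal C^k$, Theorem 3.2 determines exactly when this multiplier rule is valid for continuous drifts and for drifts of class $\mathcal C^{k-1}$. For convex $U$, as in [12], it does so for every order of smoothness. Metric subregularity remains useful for securing normality and the bounds (3.5).

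Two questions are left open. We have not characterized the admissible nonconvex sets $U$ in the range $1\le m<k-1$. For general differential inclusions with no interior velocities that are not of the form (D), we obtain necessary conditions only under (P).
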